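# Robust Submodular Maximization: A Reservation Approach to the Linear Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ elements so that a monotone submodular function stays large after an adversary deletes $\tau$ of them. Bogunovic et al. (2017) obtained the asymptotic factor $0.387$ for $\tau=o(k/\log^3k)$ and asked what is possible when $\tau$ is a constant fraction of $k$. We give a deterministic polynomial-time algorithm with factor $1/2$ for every $\tau\le 0.2348\,k$. The guarantee has no error term, and one set attains it for all of these values of $\tau$ at once. We also show that a deterministic algorithm needs $2^{\Omega(\tau)}$ value queries to beat $1/2$ by a constant. The optimal deterministic factor is therefore exactly $1/2$ on a whole interval of the linear regime. For every larger fraction of removals we obtain an explicit constant factor, which exceeds $0.387$ up to $\tau=0.44\,k$.

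## 1. Introduction

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint to within a factor of $1-1/e$ (Nemhauser et al., 1978). Its output can be fragile, since a few elements may carry nearly all of the value. This matters when selected sensors can fail or selected users can refuse to take part. Krause et al. (2008) therefore proposed judging a set of size $k$ by its value after the worst removal of $\tau$ elements.

Orlin et al. (2018) gave an asymptotic $0.387$-approximation for $\tau=o(\sqrt k)$. The PRo algorithm of Bogunovic et al. (2017) has the same factor for $\tau=o(k/\log^3 k)$. Both algorithms first select a *robust part* and then run a greedy stage that ignores it. In PRo, the robust part is larger than $\tau$ by a polylogarithmic factor, so it does not fit within the budget when $\tau=\alpha k$ for a constant $\alpha$.

| Algorithm | Removals | Size of robust part | Factor |
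|---|---|---|---|
| Orlin et al. (2018) | $o(\sqrt k)$ | $\omega(\tau^2)$ | $0.387-o(1)$ |
| PRo (Bogunovic et al., 2017) | $o(k/\log^3k)$ | $O(\tau\log^3k)$ | $0.387-o(1)$ |
| RESERVE (this paper) | $\tau\le0.2348\,k$ | $2\tau$ suffices | $1/2$ |
| RESERVE (this paper) | $\lfloor\alpha k\rfloor$, any larger $\alpha<1$ | at most $2\tau+O(1)$ | $\psi(\alpha)-o(1)$, see (4) |

*Table 1. Deterministic polynomial-time guarantees for arbitrary monotone submodular objectives.*

**Contributions.** Our algorithm, RESERVE, sets aside the same amount of value for each element of the robust part. Its greedy stage maximizes the value that remains once these reservations are honored. We prove the following.

- RESERVE is a $1/2$-approximation for all $\tau\le\alpha_0k$, where $\alpha_0=\frac{1-\ln2}{2-\ln2}=0.2348\ldots$, and it does not need to know $\tau$. For every $\alpha\in(\alpha_0,1)$ it attains an explicit constant factor (Theorem 4.6).
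- No deterministic algorithm with polynomially many queries improves on $1/2$ by a constant when $\omega(\log k)\le\tau\le k/2$ (Theorem 5.1).
- For every $\alpha\in(0,1)$, our factor is strictly larger than any deterministic guarantee obtainable through the intermediate benchmark used to analyze PRo (Proposition 5.2).

These gains cost more oracle evaluations than the $O(nk)$ of PRo, because RESERVE minimizes submodular functions over the robust part. We do not claim optimality for $\alpha>\alpha_0$ or among randomized algorithms.

## 2. Problem Statement

Let $V$ be a ground set of size $n\ge k$. The function $f:2^V\to\mathbb R_{\ge0}$ is given by a value oracle. It is normalized ($f(\emptyset)=0$), monotone, and submodular, meaning that
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad\text{for all }X,Y\subseteq V.$$
We write $X+v=X\cup\{v\}$ and $f(v\mid X)=f(X+v)-f(X)$. For $0\le\tau<k$, define
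$$f_\tau(S)=\min_{E\subseteq S,\ |E|\le\tau}f(S\setminus E),\qquad \mathrm{OPT}_\tau=\max_{|S|\le k}f_\tau(S).$$
Throughout, $m=k-\tau$ is the number of surviving elements. Since $f_\tau$ is monotone, there is an optimal set $S^*$ of size exactly $k$. Our analysis uses it only through the implication
$$|X\cap S^*|\ge m\quad\Longrightarrow\quad f(X)\ge \mathrm{OPT}_\tau. \tag{1}$$

**Related work.** Krause et al. (2008) match $\mathrm{OPT}_\tau$ using a logarithmically larger set and time exponential in $\tau$. For constant $\tau$, Orlin et al. (2018) approach the factor $1-1/e$. Our concern is with growing $\tau$.

Two works give bounds in the linear regime that depend on how close $f$ is to being additive. Tzoumas et al. (2017) obtain $\max\{1-\kappa,\frac1{\tau+1}\}\frac{1-e^{-\kappa}}{\kappa}$ for functions of curvature $\kappa$. This is $O(1/\tau)$ when $\kappa=1$. Bogunovic et al. (2018) obtain a factor that vanishes with the superadditivity ratio, which can be as small as $1/n$ for a submodular function. Our bounds involve no such parameter.

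A separate line of work computes a large summary and selects the solution from it after the deletions are known (Mitrović et al., 2017; Feldman et al., 2020). In our problem the solution is fixed before the adversary acts.

Dütting et al. (2024; 2025) study robustness to *additions*, where $1/2$ is the best deterministic factor. Their hard example, in which new elements cover exactly what the algorithm chose, is the starting point of our lower bounds. We combine it with the hidden random sets of Svitkina and Fleischer (2011). Randomization helps in the addition setting, where the polynomial-query threshold is $2-\sqrt2$ (Fu et al., 2026).

Our auxiliary objective is a contraction of a polymatroid by a vector. This operation and the uncrossing technique of Lemma D.1 are classical (Edmonds, 1970; Fujishige, 2005).

## 3. Applications

Our results cover both applications considered by Bogunovic et al. (2017).

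**Robust influence maximization.** Here $f(S)$ counts the nodes of a graph that lie in $S$ or have a neighbor in $S$. RESERVE finds one seed set that is within a factor of two of optimal for every dropout budget up to $23\%$ of the seeds.

**Robust image summarization.** The exemplar objective has the form $f(S)=\sum_u\max_{v\in S}w_{uv}$ with $w_{uv}\ge0$, which is a weighted coverage function.

For coverage functions, each minimization performed by RESERVE is a maximum-closure problem, so it reduces to one minimum cut (Picard, 1976).

## 4. Algorithm and its Guarantees

### 4.1. The algorithm

For $v\notin X$, let
$$\delta(v\mid X)=\min_{Y\subseteq X}\frac{f(Y+v)}{|Y|+1}.$$
This is the smallest value per element among the subsets of $X+v$ that contain $v$.

> **Algorithm 1: RESERVE**
>
> **Input:** $V$, $k$, an integer $1\le t<k$, and a subroutine $\mathcal A$.
>
> 1. Set $S_0\leftarrow\emptyset$.
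> 2. For $i=1,\dots,t$: choose $a_i\in V\setminus S_0$ maximizing $\delta(a_i\mid S_0)$, set $c\leftarrow\delta(a_i\mid S_0)$, and add $a_i$ to $S_0$.
> 3. Using the final value of $c$, define
> $$h(T)=\min_{Y\subseteq S_0}\big\{f(Y\cup T)-c|Y|\big\}\qquad\text{for }T\subseteq V\setminus S_0.$$
> 4. Run $\mathcal A$ on $h$ to select a set $S_1\subseteq V\setminus S_0$ of size $\ell=k-t$.
> 5. Return $S=S_0\cup S_1$.

The first stage allows a value of $c$ to be reserved for each element of $S_0$, and it leaves no element for which more could be reserved.

**Proposition 4.1.** *Every $Y\subseteq S_0$ satisfies $f(Y)\ge c|Y|$. For every $v\notin S_0$, some $Y\subseteq S_0$ satisfies $f(Y+v)\le c(|Y|+1)$.*

Taking $Y=\emptyset$ in the definition of $h$ gives the second-stage objective of PRo. Taking $Y=S_0$ gives, up to an additive constant, the marginal value over the entire robust part. The minimum penalizes overlap with $S_0$ only when that overlap would cut into the reservations.

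Submodular functions can be minimized deterministically in strongly polynomial time (Iwata et al., 2001). The next proposition therefore shows that RESERVE runs in polynomial time.

**Proposition 4.2.** *With the greedy subroutine, RESERVE can be implemented using $O(n(t^2+k))$ submodular minimizations, each over at most $t$ elements.*

### 4.2. Subroutine and assumptions

**Lemma 4.3.** *The function $h$ is normalized, monotone and submodular, and all of its marginal gains are at most $c$. Moreover, for all $Y\subseteq S_0$ and $E\subseteq S$,*
$$f\big((Y\cup S_1)\setminus E\big)\ \ge\ c|Y|+h(S_1)-c\,|E\cap(Y\cup S_1)|. \tag{2}$$

We allow the same subroutines as PRo.

**Definition 4.4** (Bogunovic et al., 2017). Let $\beta\ge1$. The subroutine $\mathcal A$ is *$\beta$-iterative* if it selects distinct elements one at a time, and the marginal gain of each is at least $1/\beta$ times the largest marginal gain available at that step.

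The greedy algorithm has $\beta=1$. The next lemma is essentially Lemma 4.3 and Proposition 4.4 of Bogunovic et al. (2017), applied to $h$.

**Lemma 4.5.** *Suppose that $\mathcal A$ is $\beta$-iterative, and let $g=\min\{c,\ \beta h(S_1)/\ell\}$. Then:*

1. *$h(S_1)\ge\big(1-e^{-\ell/(\beta m)}\big)h(O)$ for every $O\subseteq V\setminus S_0$ of size $m$;*
2. *$h(v\mid S_1)\le g$ for every $v\notin S$.*

### 4.3. Main result: Approximation guarantee

**Theorem 4.6.** *Let $f$ be normalized, monotone and submodular, and let $S$ be the output of RESERVE.*

**(a)** *If $\mathcal A$ is $\beta$-iterative and $0\le\tau<t<k$, then*
$$f_\tau(S)\ \ge\ \min\Big\{\frac1{1+\beta},\ \ 1-\frac\tau t,\ \ 1-e^{-\frac{k-t}{\beta(k-\tau)}}\Big\}\cdot\mathrm{OPT}_\tau. \tag{3}$$

**(b)** *Let $\alpha_0=\frac{1-\ln2}{2-\ln2}$ and $k\ge5$. With the greedy subroutine and $t=2\lfloor\alpha_0k\rfloor$,*
$$f_\tau(S)\ \ge\ \tfrac12\,\mathrm{OPT}_\tau\qquad\text{simultaneously for all }0\le\tau\le\alpha_0k.$$

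**(c)** *Fix $\alpha\in(\alpha_0,1)$ and let $\tau=\lfloor\alpha k\rfloor$. Let $\psi=\psi(\alpha)$ be the unique solution in $(0,\frac12)$ of*
$$\frac{\alpha}{1-\psi}+(1-\alpha)\ln\frac1{1-\psi}=1. \tag{4}$$
*With the greedy subroutine and $t=\lceil\alpha k/(1-\psi)\rceil$, we have $f_\tau(S)\ge(\psi-O(1/k))\,\mathrm{OPT}_\tau$ as $k\to\infty$. Furthermore, $\psi(\alpha)>\frac{1-\alpha}{2-\alpha}$.*

| $\alpha$ | $\le0.2348$ | $0.25$ | $0.3$ | $0.4$ | $0.5$ | $0.75$ |
|---|---|---|---|---|---|---|
| Factor | $0.5$ | $0.491$ | $0.465$ | $0.412$ | $0.357$ | $0.204$ |

*Table 2. The factors of Theorem 4.6, rounded down.*

Theorem 4.5 of Bogunovic et al. (2017) gives the limiting factor $\frac{1-e^{-1/\beta}}{2-e^{-1/\beta}}$. For fixed $\beta$, $1\le\tau=o(k)$ and $t=2\tau$, the factor in (3) equals $\frac1{1+\beta}$ for all large $k$. This is strictly larger for every $\beta$, because $1-e^{-1/\beta}<1/\beta$.

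### 4.4. High-level overview of the analysis

Full proofs appear in the supplementary material. By (2), every removal of $\tau$ elements leaves a value of at least
$$L=c(t-\tau)+h(S_1).$$
We compare $L$ with the optimum in two ways, according to how much of $S^*$ the algorithm has selected. For this overview, take $\beta=1$ and $t=2\tau$.

Suppose first that $S_0$ contains at most $\tau$ elements of $S^*$. Then an $m$-subset $O$ of $S^*$ is available to the greedy stage, and $\mathrm{OPT}_\tau\le 2c\tau+h(O)$. The surviving reservations pay for half of the first term. The greedy stage pays for half of the second term if it has at least $m\ln2$ steps. The constant $\alpha_0$ comes from the resulting condition $2\tau+m\ln2\le k$.

Suppose instead that $S_0$ contains more than $\tau$ elements of $S^*$. We then extend $S\setminus E$ until it contains $m$ elements of $S^*$, and bound the increase in value. Each added element of $S^*\setminus S$ costs at most $g$. It may also force us to restore some removed elements, at a cost of $c$ each. A direct count gives $c\tau+gm$, which is too large for the factor $1/2$.

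The main step is to avoid paying for both in full. Because the overlap is at least $\tau$, restoring $j$ removed elements guarantees that $j$ elements of $S^*\cap S$ are present. Only $m-j$ outside elements are then needed. If we first choose the outside elements that force the restorations, the total cost falls to $c\tau+g(m-\tau)$, which is at most $L$.

## 5. Lower Bounds

**Theorem 5.1.** *Let $q\ge2$ be an integer, and let $12q^2\le\tau\le k/2$. For every deterministic algorithm that makes fewer than $2^{\lfloor\tau/(12q^2)\rfloor}$ value queries, there is an instance with $n\le2k$ on which its output satisfies*
$$f_\tau(S)\le\Big(\frac12+\frac2q\Big)\mathrm{OPT}_\tau .$$

Together with Theorem 4.6(b), this shows that for every fixed $\alpha\in(0,\alpha_0]$, the best factor of a deterministic polynomial-query algorithm at $\tau=\lfloor\alpha k\rfloor$ is exactly $1/2$.

The analysis of PRo applies to an arbitrary removed set $E$. It bounds $f(S\setminus E)$ below by a fraction of
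$$H(E)=\max\{f(X):X\subseteq V\setminus E,\ |X|\le m\},$$
which is at least $\mathrm{OPT}_\tau$. No comparison of this form can yield Theorem 4.6(b) or (c).

**Proposition 5.2.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$, and let $\tau=\lfloor\alpha k\rfloor$. There is $\gamma>0$ such that the following holds for all large $k$. For every deterministic algorithm that selects $k$ elements using fewer than $2^{\gamma k}$ queries, there are an instance with $n=O(k)$ and a set $E\subseteq S$ of size $\tau$ such that*
$$f(S\setminus E)\le\Big(\frac{1-\alpha}{2-\alpha}+\varepsilon\Big)H(E).$$

## 6. Conclusion

We have raised the guarantee of PRo from $0.387$ to $1/2$ and extended it to the removal of more than $23\%$ of the solution. For each positive fraction in this range, the factor is optimal among deterministic polynomial-query algorithms. This paper does not determine the largest fraction at which $1/2$ is attainable, how much randomization helps in the linear regime, or whether $O(nk)$ oracle evaluations suffice.

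---

# Supplementary Material

## A. Proof of Proposition 4.1

Let $A_i=\{a_1,\dots,a_i\}$ and $c_i=\delta(a_i\mid A_{i-1})$, so that $c=c_t$. Since $\delta(v\mid X)$ cannot increase as $X$ grows, the choice of $a_i$ gives
$$\delta(v\mid A_i)\le\delta(v\mid A_{i-1})\le c_i\qquad\text{for all }v\notin A_i .$$
The case $i=t$ is the second claim. Taking $v=a_{i+1}$ shows that $c_1\ge\dots\ge c_t$.

For the first claim, let $Y\subseteq S_0$ be nonempty, and let $a_i$ be its element of largest index. Then $Y\setminus\{a_i\}\subseteq A_{i-1}$, so $f(Y)/|Y|\ge c_i\ge c$. $\square$

## B. Proof of Proposition 4.2

Each evaluation of $h$ is one submodular minimization over $S_0$, and the greedy stage makes $O(nk)$ evaluations. The first stage computes at most $nt$ values $\delta(v\mid X)$, each with $|X|<t$. We show that the method of Dinkelbach (1967) computes each of them with at most $t$ minimizations.

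For a real number $\gamma$, the function $F_\gamma(Y)=f(Y+v)-\gamma(|Y|+1)$ is submodular on $X$. Start with $Y=X$. Given $Y$, choose $\gamma$ so that $F_\gamma(Y)=0$, and compute a minimizer $Y'$ of $F_\gamma$. If $F_\gamma(Y')=0$, then $\gamma=\delta(v\mid X)$. Otherwise replace $Y$ by $Y'$ and repeat, which strictly decreases $\gamma$.

The first replacement decreases $|Y|$, because $Y'\ne X$. At any later replacement, $Y$ minimizes $F_{\gamma'}$ for the previous parameter $\gamma'>\gamma$. Adding the inequalities $F_{\gamma'}(Y)\le F_{\gamma'}(Y')$ and $F_\gamma(Y')<F_\gamma(Y)$ gives
$$(\gamma'-\gamma)(|Y'|-|Y|)<0.$$
Thus $|Y|$ decreases at every replacement, and at most $|X|+1\le t$ minimizations occur. $\square$

## C. Proofs of Lemmas 4.3 and 4.5

**Proof of Lemma 4.3.** The first claim of Proposition 4.1 gives $h(\emptyset)=0$. As a minimum of monotone functions, $h$ is monotone.

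Let $Y$ and $Y'$ attain the minima defining $h(T)$ and $h(T')$. Since $T$ and $T'$ are disjoint from $S_0$, submodularity of $f$ gives
$$
\begin{aligned}
h(T)+h(T')&\ge f(Y\cup Y'\cup T\cup T')-c|Y\cup Y'|+f\big((Y\cap Y')\cup(T\cap T')\big)-c|Y\cap Y'|\\
&\ge h(T\cup T')+h(T\cap T').
\end{aligned}
$$
The second claim of Proposition 4.1 gives $h(\{v\})\le c$ for all $v\notin S_0$. By submodularity, every marginal gain of $h$ is then at most $c$.

Finally, the definition of $h$ and this bound on its marginal gains yield
$$f\big((Y\cup S_1)\setminus E\big)\ge c|Y\setminus E|+h(S_1\setminus E)\ge c|Y\setminus E|+h(S_1)-c|S_1\cap E|,$$
which is (2). $\square$

**Proof of Lemma 4.5.** Let $v_1,\dots,v_\ell$ be the selected elements, and let $T_i=\{v_1,\dots,v_i\}$. By monotonicity and submodularity, some element of $O$ has marginal gain at least $(h(O)-h(T_{i-1}))/m$ at step $i$. Hence
$$h(O)-h(T_i)\le\Big(1-\frac1{\beta m}\Big)\big(h(O)-h(T_{i-1})\big).$$
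Iterating proves the first claim.

For $v\notin S$ and every $i$, we have $h(v\mid S_1)\le h(v\mid T_{i-1})\le\beta\,h(v_i\mid T_{i-1})$. Averaging over $i$ gives $h(v\mid S_1)\le\beta h(S_1)/\ell$. Lemma 4.3 gives $h(v\mid S_1)\le c$. $\square$

## D. Proof of Theorem 4.6

Fix $\tau<t$ and a set $E\subseteq S$ with $|E|=\tau$ and $f(S\setminus E)=f_\tau(S)$. Inequality (2) with $Y=S_0$, followed by the definition of $g$, gives
$$f(S\setminus E)\ \ge\ L=c(t-\tau)+h(S_1)\ \ge\ c(t-\tau)+\frac{g\ell}{\beta}. \tag{5}$$
We repeatedly use $0\le g\le c$.

### D.1. A technical lemma

Let $Y_0\subseteq S_0$ attain the minimum defining $h(S_1)$. For each $v\notin S$, let $Y_v\subseteq S_0$ attain the minimum defining $h(S_1+v)$. For $O\subseteq V\setminus S$, define
$$U(O)=Y_0\cup\bigcup_{v\in O}Y_v,\qquad W(O)=U(O)\cup S_1\subseteq S .$$

**Lemma D.1.** *For every $O\subseteq V\setminus S$,*
$$f\big((S\setminus E)\cup W(O)\cup O\big)\ \le\ f(S\setminus E)+c\,|E\cap W(O)|+g|O|.$$

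*Proof.* For $X\subseteq V\setminus S_1$, let
$$\varphi(X)=f(X\cup S_1)-c|X\cap S_0|-h(S_1).$$
This function is submodular, and it is nonnegative on subsets of $S_0$ by the definition of $h(S_1)$. Also, $\varphi(Y_0)=0$, and Lemma 4.5 gives $\varphi(Y_v+v)=h(v\mid S_1)\le g$ for every $v\notin S$.

We show by induction on $|O|$ that $\varphi(U(O)\cup O)\le g|O|$. This holds for $O=\emptyset$. Let $X=U(O)\cup O$ and $v\notin S\cup O$. Since $v\notin X$, the set $X\cap(Y_v+v)$ lies in $S_0$. Therefore
$$\varphi\big(X\cup(Y_v+v)\big)\le\varphi(X)+\varphi(Y_v+v)-\varphi\big(X\cap(Y_v+v)\big)\le\varphi(X)+g,$$
which completes the induction.

Writing $U=U(O)$ and $W=W(O)$, we have shown that
$$f(W\cup O)\le c|U|+h(S_1)+g|O|.$$
On the other hand, (2) with $Y=U$ gives
$$f(W\setminus E)\ge c|U|+h(S_1)-c|E\cap W|.$$
The sets $S\setminus E$ and $W\cup O$ intersect in $W\setminus E$. By submodularity, the value of their union is at most $f(S\setminus E)+f(W\cup O)-f(W\setminus E)$. Substituting the last two bounds proves the lemma. $\square$

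### D.2. Bounding the optimum

**Lemma D.2 (small overlap).** *If $|S^*\cap S_0|\le\tau$, there is a number $P\in[0,cm]$ such that*
$$\mathrm{OPT}_\tau\le ct+P\qquad\text{and}\qquad L\ge c(t-\tau)+\big(1-e^{-\ell/(\beta m)}\big)P .$$

*Proof.* Choose $O\subseteq S^*\setminus S_0$ of size $m$, and put $P=h(O)$. Lemma 4.3 gives $0\le P\le cm$. By (1), every $Y\subseteq S_0$ satisfies $f(Y\cup O)-c|Y|\ge\mathrm{OPT}_\tau-ct$, which proves the first inequality. The second follows from Lemma 4.5. $\square$

**Lemma D.3 (large overlap).** *If $|S^*\cap S|\ge\tau$, then*
$$\mathrm{OPT}_\tau\le f(S\setminus E)+c\tau+g\max\{m-\tau,\ \lceil m/2\rceil\}.$$

*Proof.* Define
$$O^*=S^*\setminus S,\qquad z=|E\cap W(O^*)|\le\tau,\qquad j=\min\{z,\lfloor m/2\rfloor\}.$$
We claim that there is a set $O\subseteq O^*$ with $|O|\le m-j$ such that
$$X=(S\setminus E)\cup W(O)\cup O$$
contains at least $m$ elements of $S^*$.

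If $|O^*|\le m-j$, take $O=O^*$. Then $X\supseteq S^*\setminus E$, which has at least $m$ elements.

Otherwise, fix $j$ elements of $E\cap W(O^*)$. Each lies in $Y_0\cup S_1$ or in $Y_v$ for some $v\in O^*$. For each element of the latter kind, select one such $v$. This selects at most $j\le m-j$ elements of $O^*$, and we extend the selection to a set $O\subseteq O^*$ of size exactly $m-j$.

Now $W(O)$ contains the $j$ fixed elements of $E$, so $X$ misses at most $\tau-j$ elements of $S$. Since $|S^*\cap S|\ge\tau$, the set $X$ contains at least $j$ elements of $S^*\cap S$. It also contains the $m-j$ elements of $O\subseteq S^*\setminus S$. This proves the claim.

Using (1), Lemma D.1 and $W(O)\subseteq W(O^*)$, we obtain
$$\mathrm{OPT}_\tau\le f(X)\le f(S\setminus E)+cz+g(m-j).$$
If $j=z$, then $cz+g(m-z)\le c\tau+g(m-\tau)$, because $z\le\tau$ and $g\le c$. Otherwise $m-j=\lceil m/2\rceil$, and $cz\le c\tau$ finishes the proof. $\square$

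### D.3. Completing the proof of Theorem 4.6

Since $S_0\subseteq S$, at least one of Lemmas D.2 and D.3 applies.

**Part (a).** Let $r>0$ be the minimum in (3). If Lemma D.2 applies, then
$$f(S\setminus E)\ge L\ge r\,ct+rP\ge r\,\mathrm{OPT}_\tau.$$

Suppose that Lemma D.3 applies, and put $\lambda=(1-r)/r$. The three terms in (3) give, respectively,
$$\lambda\ge\beta\ge1,\qquad\lambda(t-\tau)\ge\tau,\qquad \frac\ell\beta\ge m\ln\Big(1+\frac1\lambda\Big).$$
From (5), the second of these inequalities, and $c\ge g$, we get
$$\lambda L\ge c\tau+gQ,\qquad\text{where}\quad Q=\big(\lambda(t-\tau)-\tau\big)+\frac{\lambda\ell}\beta .$$
We bound $Q$ in two ways. First, $\lambda\ge\beta\ge1$ gives
$$Q\ge(t-2\tau)+\ell=m-\tau.$$
Second, $\lambda\ln(1+1/\lambda)$ is increasing in $\lambda$, so
$$Q\ge\frac{\lambda\ell}\beta\ge m\lambda\ln\Big(1+\frac1\lambda\Big)\ge m\ln2\ge\frac{2m}3\ge\Big\lceil\frac m2\Big\rceil .$$
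The last step uses $m\ge2$, which follows from $\tau<t<k$. Lemma D.3 and (5) now yield
$$\mathrm{OPT}_\tau\le f(S\setminus E)+\lambda L\le(1+\lambda)f(S\setminus E)=\frac{f(S\setminus E)}r .$$

**Part (b).** Let $\tau_0=\lfloor\alpha_0k\rfloor\ge1$, so that $t=2\tau_0<k$. The set $S$ does not depend on $\tau$. Fix any $\tau\le\tau_0$.

Suppose that Lemma D.3 applies. Since $\tau<k/3$, we have $m-\tau\ge\lceil m/2\rceil$. Inequality (5) and $t\ge2\tau$ give
$$L\ge c\tau+c(t-2\tau)+g(k-t)\ge c\tau+g(m-\tau).$$
Hence $\mathrm{OPT}_\tau\le f(S\setminus E)+L\le2f(S\setminus E)$.

Suppose instead that Lemma D.2 applies. Then
$$2L-\mathrm{OPT}_\tau\ge c(t-2\tau)+\big(1-2e^{-\ell/m}\big)P.$$
The right-hand side is affine in $P\in[0,cm]$ and is nonnegative at $P=0$. At $P=cm$ it equals $c\,p(m)$, where
$$p(x)=t-2k+3x-2xe^{-\ell/x}.$$
For $x>0$ we have $p'(x)=3-2(1+\ell/x)e^{-\ell/x}\ge1$. With $m_0=k-\tau_0\le m$, it follows that
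$$p(m)\ge p(m_0)=m_0\big(1-2e^{-\ell/m_0}\big).$$
The inequality $\tau_0\le\alpha_0k$ is equivalent to $\ell\ge m_0\ln2$, so $p(m_0)\ge0$. Therefore $\mathrm{OPT}_\tau\le2L\le2f(S\setminus E)$.

**Part (c).** The left-hand side of (4) is continuous and strictly increasing in $\psi$. It equals $\alpha<1$ at $\psi=0$, and it equals $2\alpha+(1-\alpha)\ln2>1$ at $\psi=\frac12$. Thus the solution exists and is unique. At $\psi=\frac{1-\alpha}{2-\alpha}$, the left-hand side is
$$\alpha(2-\alpha)+(1-\alpha)\ln(2-\alpha)<\alpha(2-\alpha)+(1-\alpha)^2=1,$$
so $\psi(\alpha)>\frac{1-\alpha}{2-\alpha}$.

For the stated $t$, we have $1-\tau/t\ge\psi$. Equation (4) also gives
$$\frac{k-t}{k-\tau}=\ln\frac1{1-\psi}+O(1/k).$$
In particular, $\tau<t<k$ for large $k$, and the claim follows from part (a). $\square$

## E. Proofs of the Lower Bounds

### E.1. Hiding a set that covers the algorithm's choice

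Let $b\le d$ and $N\ge12d^2/b$ be positive integers. Let $M>0$ and $\sigma=M/d$. The ground set is a disjoint union $D\cup C\cup G$ with $|D|=N+d$.

Given a normalized monotone submodular function $u$ on $G$, define
$$F_u(X)=\min\big\{M,\ \sigma|X\cap D|+|X\cap C|+u(X\cap G)\big\}.$$
For $A\subseteq D$ of size $d$ and $T\subseteq C$, define
$$
\begin{aligned}
F_{u,A,T}(X)=\min\Big\{M,\ \ &\sigma|X\cap(D\setminus A)|+|X\cap(C\setminus T)|+u(X\cap G)\\
&+\min\big\{|T|+\sigma b,\ |X\cap T|+\sigma|X\cap A|\big\}\Big\}.
\end{aligned}
$$
Both functions are normalized, monotone and submodular, because this class is closed under sums and under taking the minimum with a nonnegative constant.

**Lemma E.1.** *For every family of fewer than $2^b$ sets, there is a set $A\subseteq D$ of size $d$ such that, for all $u$ and $T$, the functions $F_u$ and $F_{u,A,T}$ agree on the family.*

*Proof.* If $|X\cap D|\ge2d$, then $|X\cap(D\setminus A)|\ge d$, and both functions equal $M$ at $X$. If $|X\cap A|\le b$, the inner minimum equals its second argument, and the functions again agree at $X$.

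Choose $A$ uniformly at random. For a fixed $X$ with $|X\cap D|<2d$,
$$\Pr\big[|X\cap A|>b\big]\le\binom{2d}b\Big(\frac d{N+d}\Big)^b\le\Big(\frac{2ed^2}{bN}\Big)^b\le2^{-b}.$$
A union bound completes the proof. $\square$

### E.2. Proof of Theorem 5.1

Take
$$b=\Big\lfloor\frac{\tau}{12q^2}\Big\rfloor,\qquad d=qb,\qquad N=\tau,\qquad M=|C|=2m,\qquad G=\emptyset,\qquad u=0.$$
Then $N\ge12d^2/b$ and $n=\tau+d+2m\le2k$. Since $\tau\le m$, we also have $d\le m/(12q)$.

Run the algorithm on $F_u$, and let $S$ be its output. We may assume that $|S|=k$, since adding elements cannot decrease the robust value. Apply Lemma E.1 to its queries to obtain $A$. Choose $E\subseteq S$ of size $\tau$ containing $S\cap(D\setminus A)$. Then choose $T\subseteq C$ of size $m$ containing $(S\setminus E)\cap C$.

On the instance $f=F_{u,A,T}$, the algorithm receives the same answers and produces the same output. Since $S\setminus E\subseteq A\cup T$,
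$$f_\tau(S)\le m+\sigma b=m\Big(1+\frac2q\Big).$$

Choose $O\subseteq C\setminus T$ of size $m-d$. The set $D\cup O$ has $k$ elements. Let $X$ be any $m$-subset of it.

- If $|X\cap D|\ge2d$, then $f(X)=2m$.
- Otherwise $|X\cap O|\ge m-2d$. Also $|X\cap D|\ge d$, because $|O|=m-d$. The two terms of $f$ involving $D$ then sum to at least $\min\{m,\sigma d\}=m$, so $f(X)\ge2m-2d$.

Thus $\mathrm{OPT}_\tau\ge2m\big(1-\frac1{12q}\big)$, and
$$\frac{f_\tau(S)}{\mathrm{OPT}_\tau}\le\frac{1+2/q}{2\big(1-1/(12q)\big)}\le\frac12+\frac2q.\qquad\square$$

### E.3. Proof of Proposition 5.2

Let $q$ be a sufficiently large integer depending on $\alpha$ and $\varepsilon$. Take
$$N=\lfloor k/q\rfloor,\qquad b=\Big\lfloor\frac N{12q^2}\Big\rfloor,\qquad d=qb,\qquad M=3k,\qquad|C|=|G|=2k.$$
For large $k$ we have $N<\tau$ and $2d\le k/q\le m$. Define
$$K=\frac{k^2-m^2}k=\frac{\tau(k+m)}k,\qquad u(X)=\frac Kd\min\{d,|X|\}.$$
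Note that $\tau\le K\le\min\{k,2\tau\}$. Both $b$ and $d$ are linear in $k$, so we can choose $\gamma>0$ with $2^{\gamma k}\le\min\{2^b,e^{2d/q^2}\}$ for all large $k$.

Run the algorithm on $F_u$. Let $S$ be its output, and obtain $A$ from Lemma E.1. Put
$$\tau'=\tau-|S\cap(D\setminus A)|\in[\tau-N,\tau],\qquad x=\max\{|S\cap G|,\tau'\},\qquad p=1-\frac{\tau'}x .$$

**A second hidden set.** Let $B$ be a uniformly random subset of $S\cap G$ of size $x-\tau'$, and define
$$u_B(X)=\frac Kd\min\Big\{d,\ |X\setminus B|+\min\big\{(p+1/q)d,\ |X\cap B|\big\}\Big\}.$$
This function is normalized, monotone and submodular, and $u_B\le u$.

For a fixed $X\subseteq G$, fix $X'\subseteq X$ of size $\min\{d,|X|\}$. If $|X'\cap B|\le(p+1/q)d$, then $u_B(X)\ge u_B(X')=u(X)$, so $u_B(X)=u(X)$. The variable $|X'\cap B|$ is hypergeometric, with at most $d$ draws and mean at most $pd$. By the bound of Hoeffding (1963) for sampling without replacement, it exceeds its mean by more than $d/q$ with probability at most $e^{-2d/q^2}$. A union bound lets us fix $B$ such that $u_B(X\cap G)=u(X\cap G)$ for every queried set $X$.

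**The removal.** Let $E$ consist of $S\cap(D\setminus A)$, the set $(S\cap G)\setminus B$, and enough elements of $S\cap C$ to reach size $\tau$. This is possible: the first two sets have at most $\tau$ elements in total, they have exactly $\tau$ if $B\ne\emptyset$, and $|S\setminus A|\ge k-d\ge\tau$. Put $T=(S\setminus E)\cap C$ and $y=|T|$. Then
$$y\le m-|B|\le k-x.$$

The algorithm also outputs $S$ on $f=F_{u_B,A,T}$. Since $S\setminus E\subseteq A\cup B\cup T$,
$$f(S\setminus E)\le K\Big(p+\frac1q\Big)+y+\sigma b\le Kp+y+\frac{4k}q .$$

Now take all of $A$, any $d$ elements of $G\setminus S$, and any $m-2d$ elements of $C\setminus S$. These $m$ elements avoid $E$. With $\Sigma=K+y+m\in[k,3k]$, they show that
$$H(E)\ge\Sigma-2d\ge\Big(1-\frac1q\Big)\Sigma .$$

**Comparing the two values.** Using $y\le k-x$, the identities $kK=k^2-m^2=\tau(k+m)$, and the AM–GM inequality, we get
$$
\begin{aligned}
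(k+m)(Kp+y)-m\Sigma&=kK-\frac{(k+m)K\tau'}x+ky-m^2\\
&\le k\Big(2K-\frac{\tau'}\tau\cdot\frac{K^2}x-x\Big)\\
&\le2kK\Big(1-\sqrt{\tau'/\tau}\Big)\ \le\ \frac{2kKN}\tau\ \le\ \frac{4k^2}q .
\end{aligned}
$$
Since $\Sigma\ge k$, it follows that
$$\frac{f(S\setminus E)}{H(E)}\le\frac{\frac m{k+m}+\frac8q}{1-\frac1q}.$$
As $k\to\infty$, the fraction $\frac m{k+m}$ tends to $\frac{1-\alpha}{2-\alpha}$. Taking $q$ large enough proves the proposition. $\square$
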